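# A Law of Robustness without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Huang and Zhang proved that any function fitting $n$ noisy samples $\epsilon$ below the noise level has Lipschitz constant $\Omega(\epsilon n^{1/d})$, for every distribution on the unit ball of every norm on $\mathbb R^d$, $d\ge3$. We prove their theorem by a short induction on the number of samples. Each step moves the noise of one sample onto its nearest neighbor, and the AM–GM inequality shows that some such move is cheap. The only outside result needed is McDiarmid's inequality. We keep the full dependence on $n$, $d$, $\epsilon$ and the confidence level, and replace a constant larger than $96$ by $6\sigma\le 6$, where $\sigma^2$ is the noise level.

## 1. Introduction

A predictor with a small Lipschitz constant is stable under perturbations of its input. Laws of robustness describe when such a predictor can also fit noisy labels, a question known as the *robust interpolation problem* (Bubeck et al., 2021; Bubeck & Sellke, 2023). The main theorem of Wu et al. (2023, Theorem 3.9) gives an obstruction that depends neither on the model nor on the input distribution. On a bounded domain, fitting below the noise level forces a Lipschitz constant of order at least $n^{1/d}$.

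The intuition is that $n$ points in a ball must have neighbors at distance about $n^{-1/d}$. The published proof takes a longer route, through the metric entropy of the space of all Lipschitz functions. This suggests a question:

<p align="center"><i>Do nearest-neighbor distances alone prove the law?</i></p>

We show that they do.

**Notations.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $\mathcal X$. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ consists of independent copies of a pair $(x,y)\in\mathcal X\times[-1,1]$. Write
$$g(x)=\mathbb E[y\mid x],\qquad \sigma^2=\mathbb E[\mathrm{Var}[y\mid x]],\qquad \mathcal L_S(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .$$
Note that $\sigma\le1$. Throughout, $\sigma>0$, $\epsilon>0$ and $\delta\in(0,1)$.

We write $\mathrm{Lip}(f)$ for the Lipschitz constant of $f$ on $\mathcal X$. A lower bound on it is also a lower bound on the Lipschitz constant on $\mathbb R^d$. Let $B_L$ be the set of $f:\mathcal X\to[-1,1]$ with $\mathrm{Lip}(f)\le L$. It is separable in the uniform norm, so all suprema below are measurable.

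### 1.1 Our results

**Theorem A (informal version of Theorem 3.3).** *Let $d\ge3$ and $\epsilon\gg n^{-1/2}$. With high probability, every $f:\mathbb R^d\to[-1,1]$ satisfies*
$$\mathcal L_S(f)\le\sigma^2-\epsilon\ \Rightarrow\ \mathrm{Lip}(f)\ge\Omega\big(\epsilon n^{1/d}/\sigma\big),$$
*with an absolute implied constant.*

Our contribution is the proof, which is given in full in Section 3.1. For completeness, Section 3.2 also derives the other half of the two-fold law of Wu et al., which concerns parametrized classes.

**Difference between our proof and that of Wu et al. (2023).** Their proof combines a Rademacher generalization bound, the contraction lemma, a covering of $\mathcal X$, a covering of $B_L$ built from it, and Dudley's entropy integral with a tuned cutoff. We retain two ingredients that are implicit in this list: a comparison of volumes and McDiarmid's inequality. Everything else is replaced by expanding a square and by one induction. There are no nets or partitions, and there is no scale to choose.

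## 2. Related Work

**Robust interpolation problem.** Bubeck et al. (2021) conjectured a tradeoff between size and smoothness for two-layer networks. Bubeck & Sellke (2023) proved such a tradeoff for parametrized classes under isoperimetry. The result we reprove needs neither assumption.

**Theorem 2.1 (Theorem 3.9 of Wu et al., 2023).** *Let $\mathcal F$ be a class of functions $\mathbb R^d\to[-1,1]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\mathcal L_S(f)\le\sigma^2-\epsilon\ \Rightarrow\ \mathrm{Lip}(f)\ge\frac{n^{1/d}}{K}\left(\frac\epsilon8-\frac12\sqrt{\frac{2\ln(2/\delta)}{n}}\right),\tag{1}$$
*where $K=96+\frac{96\sqrt{2\ln2}}{d-2}+\frac{16\sqrt2}{n^{1/2-1/d}}\sqrt{\ln(n^{1/d}/3+1)}$.*

Their proof assumes $d\ge3$, through their Lemma 3.8. More et al. (2026) extend the bound to adversarial losses, using that lemma and further entropy estimates. Other recent work treats two-layer networks with unbounded weights (Shmalo, 2026) and log-concave inputs (Peter, 2026).

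**Random sums over Lipschitz functions.** The rate in our Lemma 3.1 is classical. Wu et al. obtain it by the entropy method of von Luxburg & Bousquet (2004). The shortest alternative we know is the multiscale argument for empirical measures, which goes back to Dudley (1969) and has a compact form in Kloeckner (2018). It partitions the domain at every scale, telescopes $f$ along the partitions, bounds each level by Cauchy–Schwarz, and optimizes the depth.

Dyadic cubes suffice for that argument in $\ell_\infty$. For other norms, dimension-free constants such as the one in (1) are obtained by first constructing nested partitions from coverings (Boissard & Le Gouic, 2014; Weed & Bach, 2019; Fournier, 2022). The Fourier method of Bobkov & Ledoux (2021) is Euclidean and involves a smoothing parameter. The induction below needs none of these constructions and is identical for all norms.

**Borrowed ideas.** The reduction from overfitting to correlation with the noise is that of Bubeck & Sellke (2023). Applying bounded differences to a supremum is standard (Bartlett & Mendelson, 2002). Repeatedly deleting a point that has a close neighbor is a classical way to bound the length of spanning trees and tours (see Steele, 1997).

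The closest antecedent of our induction step is backward scenario reduction (Dupačová et al., 2003). It deletes the atom that minimizes probability times nearest-neighbor distance, and gives its mass to the neighbor. We use standard deviations in place of probabilities and bound the cost of a step by AM–GM. We have not seen this argument used for random sums.

## 3. An Elementary Proof of the Law

### 3.1 A Lipschitz lower bound without chaining

**Motivation.** To fit below the noise level, $f$ must correlate with the noise $z_i=y_i-g(x_i)$. So we need to bound $\sum_i z_if(x_i)$ uniformly over $B_L$. Moving $z_i$ from $x_i$ to $x_j$ changes this sum by at most $L\|x_i-x_j\|\,|z_i|$, whatever $f$ is. It leaves a problem of the same form with one point fewer.

**Challenge.** After many moves, a point may carry so much noise that even a short move is expensive. We need a point for which the *product* of distance and standard deviation is small. Volume limits the distances and the total variance never changes, so AM–GM supplies such a point.

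Put $H_n=\sum_{k=2}^n k^{-1/2-1/d}$, with $H_1=0$.

**Lemma 3.1 (Merging neighbors).** *Fix $x_1,\dots,x_n\in\mathcal X$, not necessarily distinct. Let $z_1,\dots,z_n$ be independent centered random variables with $\sum_i\mathbb E z_i^2=s^2<\infty$. Then for every $L\ge0$,*
$$\mathbb E\sup_{f\in B_L}\sum_{i=1}^n z_if(x_i)\le s\,(1+4LH_n).$$

*Proof.* We use induction on $n$. For $n=1$ the left side is $\mathbb E|z_1|\le s$.

For $n\ge2$, put $s_i=(\mathbb Ez_i^2)^{1/2}$ and $r_i=\min_{j\ne i}\|x_i-x_j\|\le2$. The open balls with centers $x_i$ and radii $r_i/2$ are disjoint and lie in $2\mathcal X$. Comparing volumes gives $\sum_i r_i^d\le4^d$. By AM–GM, applied to the $r_i^d$ and to the $s_i^2$,
$$\min_i r_is_i\le\Big(\prod_i r_i\Big)^{1/n}\Big(\prod_i s_i\Big)^{1/n}\le\frac{4}{n^{1/d}}\cdot\frac{s}{\sqrt n}.$$
Let $i$ attain the minimum, and choose $j\neq i$ with $\|x_i-x_j\|=r_i$. These indices are not random. For every $f\in B_L$,
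$$z_if(x_i)+z_jf(x_j)\le(z_i+z_j)f(x_j)+Lr_i|z_i|.$$
Delete the index $i$ and replace $z_j$ by $z_i+z_j$. This leaves $n-1$ independent centered variables, still of total variance $s^2$. By induction, the expectation in the lemma is at most
$$s(1+4LH_{n-1})+Lr_is_i\le s(1+4LH_n).\qquad\square$$

To pass from expectation to high probability, we use the following standard inequality.

**Lemma 3.2 (McDiarmid, 1989).** *Let $G$ be a function of $n$ independent random variables that changes by at most $c$ when any one of them is changed. Then $\Pr(G\ge\mathbb EG+t)\le\exp(-2t^2/(nc^2))$ for all $t>0$.*

**Theorem 3.3.** *Let $d\ge3$. With probability at least $1-\delta$, every $f:\mathbb R^d\to[-1,1]$ satisfies*
$$\mathcal L_S(f)\le\sigma^2-\epsilon\ \Rightarrow\ \mathrm{Lip}(f)\ge\frac{n^{1/d}}{6\sigma}\left(\frac\epsilon8-\frac12\sqrt{\frac{2\ln(2/\delta)}{n}}\right).$$
*Since $6\sigma\le6<K$, this implies Theorem 2.1.*

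*Proof.* For $L\ge0$, let $G_L=\sigma^2-\inf_{f\in B_L}\mathcal L_S(f)$. With $z_i=y_i-g(x_i)$, expanding the square gives
$$(y_i-f(x_i))^2\ge z_i^2+2z_ig(x_i)-2z_if(x_i).$$
Since $\mathbb Ez_i^2=\sigma^2$ and $\mathbb E[z_ig(x_i)]=0$,
$$\mathbb EG_L\le\frac2n\,\mathbb E\sup_{f\in B_L}\sum_{i=1}^n z_if(x_i).\tag{2}$$
Given the inputs, the $z_i$ are independent and centered, with total variance $s^2=\sum_i\mathrm{Var}[y_i\mid x_i]$. Moreover $\mathbb Es\le(\mathbb Es^2)^{1/2}=\sigma\sqrt n$. Applying Lemma 3.1 conditionally on the inputs, we get $\mathbb EG_L\le2\sigma(1+4LH_n)/\sqrt n$.

Each squared error lies in $[0,4]$, so changing one sample changes $G_L$ by at most $4/n$. By Lemma 3.2, with probability at least $1-\delta$,
$$G_L<\frac{8\sigma LH_n+2+\sqrt{8\ln(1/\delta)}}{\sqrt n}.\tag{3}$$
For $d\ge3$ we have $H_n\le\int_0^n u^{-1/2-1/d}\,du\le6n^{1/2-1/d}$. Both $2$ and $\sqrt{8\ln(1/\delta)}$ are at most $2\sqrt{2\ln(2/\delta)}$. So (3) implies
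$$G_L<48\sigma Ln^{-1/d}+4\sqrt{2\ln(2/\delta)/n}.$$
Take $L$ to be the lower bound claimed in the theorem; if it is negative, there is nothing to prove. The last display then reads $G_L<\epsilon$, so no $f\in B_L$ has $\mathcal L_S(f)\le\sigma^2-\epsilon$. $\square$

This completes the proof of the main theorem. The rest of the paper is supplementary.

**Remark 3.4 (Dimensions one and two).** Inequality (3) holds for every $d$. Let $n\ge2$.

- For $d=2$, where the constant of Theorem 2.1 is undefined, $H_n\le\ln n$ gives (1) with $\sigma\ln n$ in place of $K$.
- For $d=1$, $H_n\le2$ gives (1) with $2\sigma\sqrt n$ in place of $K$. The formula in Theorem 2.1 gives $K\ge16\sqrt n-18\ge2\sqrt n$, so this case is covered too.

**Remark 3.5 (All margins at once).** Above, $\epsilon$ is fixed before the sample is drawn. For $d\ge 3$, there is also a single event of probability at least $1-\delta$ on which (1) holds for all $\epsilon>0$, with $54\sigma$ in place of $K$. See Appendix A.1.

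**Tightness of the bound.** For $d\ge3$ and independent uniform signs $z_i$, Lemma 3.1 gives the upper bound $\sqrt n+24Ln^{1-1/d}$. By volume, $\mathcal X$ contains $n$ points at mutual distance at least $n^{-1/d}$. If $L\le2n^{1/d}$, the values $f(x_i)=\frac12Ln^{-1/d}z_i$ at these points extend to a function in $B_L$, by Lipschitz extension (McShane, 1934) and clipping. This function achieves $\frac12Ln^{1-1/d}$, so the main term is sharp up to an absolute constant.

### 3.2 A Lipschitz lower bound for parametrized classes

Inequality (2) also yields Theorem 3.4 of Wu et al. (2023). Here we claim no new idea: the proof, in Appendix A.2, is the net argument of Bubeck & Sellke (2023) carried out in expectation.

**Theorem 3.6.** *Let $\mathcal F=\{f_w:w\in\mathcal W\}$ consist of functions into $[-1,1]$. Suppose that $\mathcal W\subset\mathbb R^p$ has diameter at most $W$ in some norm, and that $\sup_{\mathcal X}|f_w-f_{w'}|\le J\|w-w'\|$ for all $w,w'\in\mathcal W$. Assume that $Q:=p\ln(36WJ/\epsilon)+\ln(2/\delta)$ is positive and that $n\epsilon^2\ge512\ln(8/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
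$$\mathcal L_S(f)\le\sigma^2-\epsilon\ \Rightarrow\ \mathrm{Lip}(f)\ge\frac{\epsilon}{32}\sqrt{\frac nQ}.$$

Wu et al. impose this condition on $n$ in their proof, although their statement omits it. Some such condition is necessary, because a constant function fits a single sample exactly.

## 4. Conclusions

The $\Omega(\epsilon n^{1/d})$ law follows from one observation. Among $k$ points in a ball carrying noise of total variance $s^2$, one can pass its noise to a neighbor at expected cost at most $4Ls\,k^{-1/2-1/d}$. Summing over $k$ replaces the entropy calculation, works in every norm, and improves the constant.

## References

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

Bobkov, S. G. and Ledoux, M. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31(6), 2021.

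Boissard, E. and Le Gouic, T. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Annales de l'IHP Probabilités et Statistiques*, 50(2), 2014.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Bubeck, S., Li, Y., and Nagaraj, D. M. A law of robustness for two-layers neural networks. In *COLT*, 2021.

Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. *Journal of the ACM*, 70(2), 2023.

Dudley, R. M. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40:40–50, 1969.

Dupačová, J., Gröwe-Kuska, N., and Römisch, W. Scenario reduction in stochastic programming. *Mathematical Programming*, 95:493–511, 2003.

Fournier, N. Convergence of the empirical measure in expected Wasserstein distance: Non asymptotic explicit bounds in $\mathbb R^d$. arXiv:2209.00923, 2022.

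Kloeckner, B. R. Empirical measures: Regularity is a counter-curse to dimensionality. arXiv:1802.04038, 2018.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

McShane, E. J. Extension of range of functions. *Bulletin of the AMS*, 40:837–842, 1934.

More, M., Das, A., Ponde, J., Mandal, H., Varadarajan, V., and Gupta, D. Does order matter: Connecting the law of robustness to robust generalization. arXiv:2602.20971, 2026.

Peter, T. J. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.

Shmalo, Y. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

Steele, J. M. *Probability Theory and Combinatorial Optimization*. SIAM, 1997.

von Luxburg, U. and Bousquet, O. Distance-based classification with Lipschitz functions. *JMLR*, 5:669–695, 2004.

Weed, J. and Bach, F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25(4A), 2019.

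Wu, Y., Huang, H., and Zhang, H. A law of robustness beyond isoperimetry. In *ICML*, 2023. arXiv:2202.11592.

## A. Missing proofs

### A.1 Proof of Remark 3.5

Put $t=\sqrt{2\ln(2/\delta)/n}$, $\lambda=48\sigma n^{-1/d}$ and $L_j=jt/(4\lambda)$ for $j\ge0$. For each $j\ge1$, apply (3) with Lipschitz bound $L_j$ and failure probability $(\delta/2)^j$. These probabilities sum to at most $\delta$. Since $2/\sqrt n\le7t/4$, with probability at least $1-\delta$ we have, for all $j\ge1$,
$$G_{L_j}<\frac{jt}4+\frac{7t}4+2t\sqrt j\le4t+\frac94(j-1)t=4t+9\lambda L_{j-1}.$$
Given $f$ with finite Lipschitz constant, choose $j$ with $L_{j-1}\le\mathrm{Lip}(f)\le L_j$. Then $\sigma^2-\mathcal L_S(f)<4t+9\lambda\,\mathrm{Lip}(f)$. This gives (1) for every $\epsilon$, with $54\sigma$ in place of $K$. $\square$

### A.2 Proof of Theorem 3.6

We use a standard maximal inequality (Boucheron et al., 2013, Lemma 2.2 and Section 2.5). If each of $U_1,\dots,U_N$ is a sum of $n$ independent centered variables, each confined to an interval of length $2L$, then $\mathbb E\max_kU_k\le L\sqrt{2n\ln N}$.

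Let $L=\frac\epsilon{32}\sqrt{n/Q}$ and $\mathcal H=\{f\in\mathcal F:\mathrm{Lip}(f)\le L\}$. We may assume that $\mathcal H$ is nonempty. Take a maximal $\epsilon/(6J)$-separated subset of $\{w:f_w\in\mathcal H\}$, and let $f_1,\dots,f_N$ be the corresponding functions. If $6WJ<\epsilon$, then $N=1$. Otherwise, comparing volumes gives $N\le(1+12WJ/\epsilon)^p\le(36WJ/\epsilon)^p$. In both cases $\ln N\le Q$.

Every $f\in\mathcal H$ is within $\epsilon/6$ of some $f_k$ on $\mathcal X$, so
$$\sum_iz_if(x_i)\le\frac\epsilon6\sum_i|z_i|+\Big|\sum_iz_i\Big|+\max_{k\le N}\sum_iz_i\big(f_k(x_i)-f_k(0)\big).$$
Given the inputs, $z_i$ lies in an interval of length $2$, and $|f_k(x_i)-f_k(0)|\le L$. The maximal inequality therefore applies to the last term.

Let $G=\sigma^2-\inf_{f\in\mathcal H}\mathcal L_S(f)$. The derivation of (2) is unchanged with $\mathcal H$ in place of $B_L$. Since $n\epsilon^2\ge1024$,
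$$\mathbb EG\le\frac\epsilon3+\frac2{\sqrt n}+2L\sqrt{\frac{2Q}n}\le\Big(\frac13+\frac1{16}+\frac{\sqrt2}{16}\Big)\epsilon<\frac\epsilon2.$$
Lemma 3.2 with $c=4/n$ gives $\Pr(G\ge\epsilon)\le e^{-n\epsilon^2/32}\le\delta$. $\square$
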